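\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of a corrected observability and stability theorem
for the polar-symmetry equivariant observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pose of a moving camera can be filtered from its velocity and the epipolar
constraints of unknown landmarks. Bouazza, Mahony and Hamel designed an
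equivariant observer for this task. Their main theorem derives uniform
observability and local exponential stability from a horopter condition on the
landmarks and persistent excitation of the motion. We show that this theorem is
false as stated, and give a short, self-contained proof of a corrected version.
Under standing boundedness and regularity assumptions, and with a miscalculated
Jacobian corrected, all its conclusions hold provided the camera does not linger
near certain critical planes. For a camera that keeps clear of the landmarks,
this proviso is also necessary for uniform observability. A generic scene of
five or more landmarks has no critical plane, so it needs no proviso.
Observability follows from one triple-product identity and the
Arzel\`a--Ascoli theorem.
\end{abstract}

\section{Introduction}

Two views of a static point are linked by the epipolar constraint \cite{LH}.
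The constraint involves the relative rotation and the direction of the baseline,
but not its length. When the camera velocity is measured, a filter can recover
the length as well, provided the motion is rich enough. Hua et al.\ \cite{Hua}
and Gintrand et al.\ \cite{Gin} gave excitation conditions of this kind for a
Riccati observer, with as few as three landmarks.

Bouazza, Mahony and Hamel \cite{BMH} built an equivariant filter \cite{EqF} for
the same problem from a polar symmetry of the pose. Their main theorem
\cite[Theorem~1]{BMH}\footnote{All references to \cite{BMH} are to the arXiv
version of March 2024.} assumes five or more landmarks satisfying a horopter
condition, and a baseline whose direction keeps changing. It concludes that the
linearized system is uniformly observable, that the Riccati gain and its inverse
are bounded, and that the error is locally exponentially stable. The proof
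combines a pointwise rank lemma based on \cite[Section~IV-B]{HS}, the determinant
criterion of \cite{MES}, a $6\times6$ determinant, and the stability theory of
\cite{HS}. We know of no other proof.

That theorem cannot be proved as stated. In Section~\ref{sec:example} we give a
smooth periodic motion that satisfies its hypotheses, along which arbitrarily
small errors never decay. In this paper we identify the missing hypothesis and
prove the corrected theorem by a simpler route. We solve the linearized system
in closed form. Up to positive factors, its outputs are \emph{linear functions
of the camera position}. Observability can therefore be lost only near a linear
subspace. Excitation excludes lines and the horopter condition excludes the whole
space, which leaves planes.

Theorem~\ref{thm:main} establishes all three conclusions when the camera lingers
in no \emph{critical plane}. It also shows that uniform observability fails
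otherwise, if the camera keeps clear of the landmarks. Generic scenes have no
critical plane (Corollary~\ref{cor:generic}). These results assume uniformly
bounded, uniformly positive weights and the regularity in
Assumption~\ref{as:reg}. They concern the state matrix that \cite{BMH}
\emph{defines}, namely the Jacobian of the error dynamics. The matrix
\emph{printed} there differs from it. For the printed matrix we show that the
counterexample still applies, and we prove the linear conclusions whenever the
rank property used in \cite{BMH} holds (Proposition~\ref{prop:rank}).

The proofs use only the Arzel\`a--Ascoli theorem and basic facts on differential
equations, but several ideas are borrowed. The constancy of an invariant error
is standard in invariant filtering \cite{BB}. Observability through motion is the
theme of \cite{Hua,Gin}, the closest earlier work, over which we claim no
priority for identity \eqref{eq:key}. A change of coordinates separates motion
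from scene in \cite{BBH}, for optical-flow measurements. Limits of time shifts
are classical \cite{Art}, as are Riccati bounds \cite{PRV} and the Lyapunov
function that we use \cite{Kre,HS}.

Section~\ref{sec:prelim} collects the preliminaries.
Sections~\ref{sec:problem} and~\ref{sec:observer} recall the problem and the
observer. Section~\ref{sec:analysis} proves the theorem,
Section~\ref{sec:example} gives the counterexample, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical notation}

We write $|\cdot|$ for the Euclidean and operator norms and $\e_1,\e_2,\e_3$ for
the standard basis of $\R^3$. We set $a^\times b=a\times b$ and
$[a,b,c]=a^\top(b\times c)$. For $u\ne0$, $\Pi_u$ is the orthogonal projector
onto $u^\perp$. Constants implied by $O(\cdot)$ do not depend on time.

\subsection{Uniform observability and the Riccati equation}

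\begin{definition}
A pair $(A_t,C_t)$ of bounded continuous matrix functions is \emph{uniformly
observable} if there are $\delta,\mu>0$ such that
$\int_t^{t+\delta}|C_sz(s)|^2ds\ge\mu|z(t)|^2$ for all $t\ge0$ and all solutions
of $\dot z=A_tz$ in $\R^n$.
\end{definition}

This is the usual lower bound on the observability Gramian. If $\dot T=AT$ and
$T,T^{-1}$ are bounded, the solutions are $z=T\theta$ with $\theta$ constant.
Uniform observability then means that, for some $\delta,\mu>0$,
\begin{equation}\label{eq:gram}
\int_t^{t+\delta}|C_sT(s)\theta|^2\,ds\ge\mu|\theta|^2
\qquad\text{for all }t\text{ and }\theta .
\end{equation}

Consider the Riccati equation
\begin{equation}\label{eq:ric}
\dot\Sigma=A\Sigma+\Sigma A^\top+M-\Sigma C^\top N^{-1}C\Sigma,
\qquad \Sigma(0)=\Sigma_0>0 .
\end{equation}
Throughout, the weights $M_t,N_t$ are continuous and symmetric, with eigenvalues
in a fixed interval $[\beta^{-1},\beta]$. The next lemma allows $T$ to be an
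approximate fundamental matrix, so that it applies to a nonlinear observer.

\begin{lemma}\label{lem:ric}
Let $\Sigma>0$ solve \eqref{eq:ric} on $[0,\tau)$. Suppose that a $C^1$ matrix
function $T$ satisfies \eqref{eq:gram} on all windows in $[0,\tau)$, and that
$|A|,|C|,|T|,|T^{-1}|\le a$. There are $d,k_1,k_2>0$, depending only on
$n,a,\beta,\delta,\mu,\Sigma_0$, such that if $|\dot T-AT|\le d$ on $[0,\tau)$,
then $k_1I\le\Sigma^{-1}\le k_2I$ on $[0,\tau)$.
\end{lemma}

\begin{proof}
The matrix $K=\Sigma^{-1}$ obeys
\begin{equation}\label{eq:K}
\dot K=-KA-A^\top K-KMK+C^\top N^{-1}C .
\end{equation}
Thus $u=\tr K$ satisfies $\dot u\le2au-u^2/(n\beta)+n\beta a^2$, which is
negative for large $u$. This gives $K\le k_2I$, and hence $KMK\le\beta k_2K$.
For $|\theta|=1$ put $z=T\theta$ and $V=z^\top Kz$. By \eqref{eq:K},
\[
\dot V\ge-\beta k_2V+\beta^{-1}|Cz|^2-2ak_2d .
\]
Integrating over $[\max(0,t-\delta),t]$ gives
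\[
V(t)\ge e^{-\beta k_2\delta}\min\{\mu/\beta,\ a^{-2}|\Sigma_0|^{-1}\}
-2ak_2\delta d .
\]
Choose $d$ to make the right side positive. Since $T$ is invertible and
$|T|\le a$, this gives $k_1$.
\end{proof}

\subsection{Background on epipolar geometry}

Let $(R,x)\in\SO(3)\times(\R^3\setminus\{0\})$ be the pose of the camera in the
frame of a reference view. Let $P_1,\dots,P_m$ be fixed landmarks, expressed in
that frame and distinct from $0$ and $x$. Their bearings in the two views are
$\mathring p_i=P_i/|P_i|$ and $p_i=R^\top(P_i-x)/|P_i-x|$. The epipolar
constraint says that
\[
h_i(\hat R,\hat x):=[\,\mathring p_i,\ \hat x/|\hat x|,\ \hat Rp_i\,]
\]
vanishes at $(\hat R,\hat x)=(R,x)$.

A vector $\theta=(\rho,b)\in\R^3\times\R^3$ defines the rigid velocity field
$P\mapsto\rho\times P+b$. Put
\[
w_\theta(P):=(\rho\times P+b)\times P .
\]
The zeros of $w_\theta$ are the points whose bearing from $0$ is stationary
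under this field. For $\rho\ne0$ they form a \emph{horopter with origin $0$}
\cite{Sel,HS}. This is in general a twisted cubic, lying on the circular cylinder
$\rho^\top w_\theta=0$ and on the cone $b^\top w_\theta=0$. We include its
degenerate forms.

\section{Problem formulation}\label{sec:problem}

The task is to estimate $(R,x)$ from the bearings and the continuous body
velocities $\Omega,v$ in
\begin{equation}\label{eq:kin}
\dot R=R\Omega^\times,\qquad \dot x=Rv .
\end{equation}

\begin{assumption}\label{as:reg}
The range $|x(t)|$ stays between two positive constants, and $\dot x$ is bounded
and uniformly continuous.
\end{assumption}

This regularity is partly implicit in \cite{BMH}; see Remark~\ref{rem:reg}.
The motion is \emph{persistently exciting} if there are $\delta_0,\mu_0>0$ with
\begin{equation}\label{eq:pe}
\frac1{\delta_0}\int_t^{t+\delta_0}\frac{|x\times\dot x|^2}{|x|^4}\,ds\ge\mu_0
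\qquad\text{for all }t\ge0 .
\end{equation}
The integrand equals $(Rv)^\top\Pi_xRv/|x|^2$, so this is the condition of
\cite{BMH}.

\section{The equivariant observer}\label{sec:observer}

The observer of \cite{BMH} has state
$\hat X=(\hat S,\hat Q,\hat r)\in\SO(3)^2\times(0,\infty)$ and pose estimate
$(\hat R,\hat x)=(\hat Q^\top\hat S,\ \hat r^{-1}\hat Q^\top\e_3)$. With
$\nu=\hat r\hat Sv$ and $\omega=\e_3\times\nu$, its equations read
\begin{equation}\label{eq:obs}
\dot{\hat S}=\hat S\Omega^\times+(\Delta_S-\omega^\times)\hat S,\qquad
\dot{\hat Q}=(\Delta_Q-\omega^\times)\hat Q,\qquad
\dot{\hat r}=(\Delta_r-\nu_3)\hat r .
\end{equation}
When the correction $\Delta$ is zero, $(\hat R,\hat x)$ solves \eqref{eq:kin},
because $\omega\times\e_3+\nu_3\e_3=\nu$. The correction is built from the
residuals $\tilde y_i=-h_i(\hat R,\hat x)$ and the vector
$g=\Sigma C_t^\top N_t^{-1}\tilde y\in\R^6$ by\footnote{The map $g\mapsto\Delta$
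is not written out in \cite{BMH}. We follow the prescription of \cite{EqF}: to
first order, it must contribute $-g$ to the error dynamics.}
\[
\Delta_Q=(g_4,g_5,0)^\times,\qquad \Delta_S=(g_1,g_2,g_3)^\times+\Delta_Q,
\qquad \Delta_r=g_6 .
\]
Here $\Sigma$ solves \eqref{eq:ric} for the Jacobians $A_t,C_t$ given next.

\subsection{Local coordinates and linearization}

The error is $(e_R,e_x)=(\hat QR\hat S^\top,\hat r\hat Qx)$. Let
$\varepsilon=(\varepsilon_R,\varepsilon_x)\in\R^6$ be its coordinates in the
polar chart of \cite{BMH}. We use only that this chart is smooth and that
\[
e_R=I+\varepsilon_R^\times+O(|\varepsilon|^2),\qquad
e_x=\e_3+J^\top\varepsilon_x+O(|\varepsilon|^2),
\]
where $J$ is the orthogonal matrix with $J\eta=(\eta_2,-\eta_1,-\eta_3)$.
The following routine calculation is in Appendix~\ref{app}.

\begin{proposition}\label{prop:lin}
Near $\varepsilon=0$,
\[
\dot\varepsilon=A_t\varepsilon-g+O(|\nu||\varepsilon|^2+|g||\varepsilon|),
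\qquad \tilde y=C_t\varepsilon+O(|\varepsilon|^2),
\]
where, for $z=(z_R,J\eta)$,
\begin{align}
A_tz&=\bigl(-\omega\times z_R,\ \
J(z_R\times\nu-\omega\times\eta-\nu_3\eta)\bigr),\label{eq:A}\\
(C_tz)_i&=[\hat Q\mathring p_i,\ \e_3,\ z_R\times\hat Sp_i]
+[\hat Q\mathring p_i,\ \Pi_{\e_3}\eta,\ \hat Sp_i].\label{eq:C}
\end{align}
\end{proposition}

The matrix $C_t$ agrees with \cite[(18)]{BMH}, and its sixth column is zero.
The state matrix printed in that formula is
\[
A^{\pr}_t=\diag\bigl(\omega^\times,\ J(\nu_3I-\omega^\times)J^\top\bigr).
\]
It differs from the Jacobian \eqref{eq:A} in two signs, and it omits the term
$z_R\times\nu$ through which an attitude error produces a position error.

\section{Observability and stability analysis}\label{sec:analysis}

Let $X=(S,Q,r)$ solve \eqref{eq:obs} with $\Delta=0$, starting from the true
pose. Its pose is then $(R,x)$ at all times, and $r=1/|x|$. We write
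$\mathring A_t,\mathring C_t,\mathring A_t^{\pr}$ for the matrices evaluated at
$\hat X=X$. The hypothesis of \cite{BMH} on the scene is as follows.

\begin{assumption}\label{as:scene}
We have $m\ge5$, some three of the $P_i$ are linearly independent, and no
horopter with origin $0$ contains all the $P_i$.
\end{assumption}

Since $w_{(0,b)}(P)=b\times P$, this assumption implies
\begin{equation}\label{eq:inj}
w_\theta(P_1)=\dots=w_\theta(P_m)=0\quad\Longrightarrow\quad\theta=0 .
\end{equation}

A rigidly displaced copy of a solution of \eqref{eq:kin} is again a solution.
This suggests measuring errors by the displacement $\theta=(\rho,b)$ that causes
them. Define
\begin{equation}\label{eq:T}
T(\hat X)\theta:=\bigl(\hat Q\rho,\ J\hat r\hat Q(\rho\times\hat x+b)\bigr)
=\bigl(\hat Q\rho,\ J((\hat Q\rho)\times\e_3+\hat r\hat Qb)\bigr).
\end{equation}
Thus $T(\hat X)=T_0\diag(\hat Q,\hat r\hat Q)$ with $T_0$ constant and
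invertible. In particular, $T(\hat X)$ and its inverse are bounded when
$\hat r$ and $1/\hat r$ are.

\begin{lemma}\label{lem:key}
The matrix $T(X(t))$ solves $\dot T=\mathring A_tT$, and
\begin{equation}\label{eq:key}
\bigl(\mathring C_tT(X)\theta\bigr)_i
=\frac{x^\top w_\theta(P_i)}{|x|\,|P_i|\,|P_i-x|}.
\end{equation}
\end{lemma}

\begin{proof}
Put $z_R=Q\rho$ and $\eta=rQ(\rho\times x+b)$. From \eqref{eq:obs} and
$rQ\dot x=\nu$ we get $\dot z_R=-\omega\times z_R$ and
$\dot\eta=z_R\times\nu-\omega\times\eta-\nu_3\eta$, which is \eqref{eq:A}.

Next, insert \eqref{eq:T} into \eqref{eq:C} and cancel the rotation $\hat Q$:
\begin{equation}\label{eq:CT}
|\hat x|\,\bigl(C_tT(\hat X)\theta\bigr)_i
=[\mathring p_i,\ \hat x,\ \rho\times\hat Rp_i]
+[\mathring p_i,\ \Pi_{\hat x}(\rho\times\hat x+b),\ \hat Rp_i].
\end{equation}
At the true pose, the epipolar constraint lets us drop the projector.
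After multiplication by $|P_i||P_i-x|$, the right side becomes
\[
[P_i,x,\rho\times(P_i-x)]+[P_i,x,\rho\times x+b]
=[P_i,x,\rho\times P_i+b]=x^\top w_\theta(P_i).\qedhere
\]
\end{proof}

\begin{definition}
The camera \emph{lingers} in a linear subspace $E\subset\R^3$ if there are times
$t_j\ge0$ such that $\dist(x(t_j+s),E)\to0$, uniformly for $s\ge0$ in bounded
intervals. A plane $E$ through $0$ is \emph{critical} if, for some
$\theta\ne0$, every $w_\theta(P_i)$ is orthogonal to $E$.
\end{definition}

Criticality depends only on the scene, and lingering only on the motion.
A periodic motion lingers in $E$ exactly when it lies in $E$.

\begin{lemma}\label{lem:limit}
Suppose that Assumption~\ref{as:reg} and \eqref{eq:pe} hold. Let $W_\theta$ be a
matrix with three columns that depends linearly on $\theta\in\R^n$. Then at least
one of the following holds.
\begin{enumerate}
\item[(i)] There are $\delta,\mu>0$ with
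$\int_t^{t+\delta}|W_\theta x|^2ds\ge\mu|\theta|^2$ for all $t\ge0$ and all
$\theta$.
\item[(ii)] For some $\theta\ne0$, the camera lingers in $\ker W_\theta$ and
$\dim\ker W_\theta\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) fails, there are $t_j\ge0$ and unit vectors $\theta_j$ with
$\int_0^j|W_{\theta_j}x(t_j+s)|^2ds<1/j$. By the Arzel\`a--Ascoli theorem, along
a subsequence $\theta_j\to\theta$ and $x(t_j+\cdot)\to x_*$ in $C^1$ on bounded
intervals. Then $W_\theta x_*\equiv0$, so the camera lingers in $\ker W_\theta$.
Inequality \eqref{eq:pe} passes to $x_*$, so $x_*$ and $\dot x_*$ are linearly
independent at some time. Both lie in $\ker W_\theta$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:reg} and~\ref{as:scene} and the excitation
condition \eqref{eq:pe} hold.
\begin{enumerate}
\item[(a)] If the camera lingers in no critical plane, then
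$(\mathring A_t,\mathring C_t)$ is uniformly observable. Moreover, there are
$c,\lambda>0$ such that, for every sufficiently small $\varepsilon(0)$, the
observer is defined for all $t\ge0$ and
\[
|\Sigma(t)|\le c,\qquad|\Sigma(t)^{-1}|\le c,\qquad
|\varepsilon(t)|\le c\,e^{-\lambda t}|\varepsilon(0)| .
\]
\item[(b)] If the camera lingers in a critical plane and
$\inf_{i,t}|P_i-x(t)|>0$, then $(\mathring A_t,\mathring C_t)$ is not uniformly
observable.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Observability.} By Lemma~\ref{lem:key}, uniform observability is
\eqref{eq:gram} for the outputs \eqref{eq:key}. Apply Lemma~\ref{lem:limit} to
the matrix $W_\theta$ with rows $w_\theta(P_i)^\top$. In alternative (ii), the
kernel is not $\R^3$ by \eqref{eq:inj}, so it is a critical plane in which the
camera lingers. In case (a), alternative (i) must therefore hold. The denominators
in \eqref{eq:key} are bounded above, so \eqref{eq:gram} follows.

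In case (b), take $E$, $\theta$ and $t_j$ as in the definition. The denominators
are bounded below, and $|x^\top w_\theta(P_i)|\le|w_\theta(P_i)|\dist(x,E)$.
For every $\delta$, the left side of \eqref{eq:gram} thus tends to zero along
$t=t_j$.

\emph{Stability.} This part uses only Assumption~\ref{as:reg} and
\eqref{eq:gram}. For a small $\sigma>0$, let $[0,\tau)$ be the maximal interval
on which the observer exists with $\Sigma>0$ and $|\varepsilon|+|g|<\sigma$.
It is nonempty when $\varepsilon(0)$ is small. On it, $(\hat R,\hat x)$ is within
$O(\sigma)$ of $(R,x)$, and $T=T(\hat X)$ has three properties.
\begin{itemize}
\item The matrices $A_t,C_t,T,T^{-1}$ are bounded independently of $\sigma$,
because $\hat r$, $1/\hat r$ and $v$ are.
\item We have $\dot T-A_tT=O(\sigma)$. Indeed, the terms of \eqref{eq:obs}
without $\Delta$ contribute $A_tT$ to $\dot T$, by the pointwise calculation in
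Lemma~\ref{lem:key}. The remaining terms are $O(|g|)$.
\item We have $C_tT=\mathring C_tT(X)+O(\sigma)$, because \eqref{eq:CT} is a
smooth function of the estimated pose and the unit bearings. So $C_tT$ satisfies
\eqref{eq:gram} in $[0,\tau)$ with $\mu/2$ in place of $\mu$.
\end{itemize}
Fix $\sigma$ so small that Lemma~\ref{lem:ric} applies. Then
$k_1I\le K=\Sigma^{-1}\le k_2I$ on $[0,\tau)$, with constants independent of
$\hat X(0)$ and $\tau$. By Proposition~\ref{prop:lin}, $g=O(|\varepsilon|)$ and
\[
\dot\varepsilon=(A_t-\Sigma C_t^\top N_t^{-1}C_t)\varepsilon+O(|\varepsilon|^2).
\]
By \eqref{eq:K}, the function $\mathcal L=\varepsilon^\top K\varepsilon$
satisfies
\begin{equation}\label{eq:lyap}
\dot{\mathcal L}
=-\varepsilon^\top(KM_tK+C_t^\top N_t^{-1}C_t)\varepsilon+O(|\varepsilon|^3)
\le-\frac{k_1}{\beta}\mathcal L+O(\mathcal L^{3/2}).
\end{equation}
For small $\varepsilon(0)$ it follows that
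$\mathcal L(t)\le e^{-k_1t/(2\beta)}\mathcal L(0)$ and
$|\varepsilon|+|g|\le\sigma/2$ on $[0,\tau)$. Since $(\hat X,\Sigma)$ also stays
in a compact subset of its domain, $\tau=\infty$.
\end{proof}

\begin{corollary}\label{cor:generic}
Under Assumptions~\ref{as:reg} and~\ref{as:scene} and \eqref{eq:pe}, the
conclusions of Theorem~\ref{thm:main}(a) hold in each of these cases.
\begin{enumerate}
\item[(i)] The camera lingers in no plane through $0$ and a landmark.
\item[(ii)] Every three landmarks are linearly independent and lie on no common
horopter with origin $0$.
\end{enumerate}
Condition (ii) holds for all scenes outside a proper algebraic subset of
$(\R^3)^m$.
\end{corollary}

\begin{proof}
Let $E$ be critical for $\theta\neq0$. The vector $w_\theta(P_i)$ is orthogonal
to both $E$ and $P_i$, so it vanishes when $P_i\notin E$. By \eqref{eq:inj}, $E$
contains a landmark, which settles (i). In case (ii), at least $m-2\ge3$
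landmarks lie outside $E$. This forces $\theta=0$, so there is no critical plane.

For each triple, (ii) says that two polynomials are nonzero: $[P_i,P_j,P_l]$ and
the Gram determinant of the linear map
$\theta\mapsto(w_\theta(P_i),w_\theta(P_j),w_\theta(P_l))$. Neither vanishes at
$(\e_1,\e_2,\e_3)$. Indeed, the kernel of the map is there given by
$b_1=\rho_3=-\rho_2$, $b_2=\rho_1=-\rho_3$ and $b_3=\rho_2=-\rho_1$, so it is
zero.
\end{proof}

The argument of \cite{BMH} relies on a uniform rank property of the matrix
$\bar C_t$ formed by the first five columns of $\mathring C_t$. Whenever that
property holds, the lemmas above also cover the printed state matrix. The proof is
in Appendix~\ref{app}.

\begin{proposition}\label{prop:rank}
Suppose that Assumption~\ref{as:reg} and \eqref{eq:pe} hold, and that
$\bar C_t^\top\bar C_t\ge c_0I_5$ for some $c_0>0$ and all $t$. Then the
conclusions of Theorem~\ref{thm:main}(a) hold. The pair
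$(\mathring A^{\pr}_t,\mathring C_t)$ is also uniformly observable. Its Riccati
solution $\Sigma$ is bounded with bounded inverse, and the linear system
$\dot z=(\mathring A_t^{\pr}-\Sigma\mathring C_t^\top N_t^{-1}\mathring C_t)z$
is exponentially stable.
\end{proposition}

\begin{remark}\label{rem:reg}
The definition of uniform observability requires $\nu$ to be bounded, so $|x|$
changes by a bounded factor on each window. Both bounds on $|x|$ in
Assumption~\ref{as:reg} are then necessary. If $|x(t_j)|\to\infty$, take
$\theta=(\e_1,0)$: the outputs \eqref{eq:key} tend to zero on the windows, while
$|T\theta|\ge1$. If $|x(t_j)|\to0$, take $\theta=(0,\e_1)$: the outputs stay
bounded, while $|T\theta|\to\infty$.

The determinant criterion used in \cite{BMH} also requires $\dot\nu$ to be
bounded (see \cite[Lemma~6]{Ber}). This makes $\dot x=|x|Q^\top\nu$ Lipschitz,
which is more than we assume. Mere continuity of $\dot x$ is not enough. The path
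$x=(1,\sin(t^2)/(1+t),0)$ has bounded velocity and satisfies \eqref{eq:pe},
since $\int_t^{t+1}\dot x_2^2\,ds$ is positive and tends to $2$. Yet for
$\theta=(0,\e_1)$ the outputs \eqref{eq:key} tend to zero, for any landmarks off
the path.
\end{remark}

\section{A counterexample to the original statement}\label{sec:example}

\begin{proposition}\label{prop:ex}
Let $m\ge5$ and
\[
P_i=(i,2i^2,0)\ \ (1\le i<m),\qquad P_m=\e_3,\qquad
R(t)=I,\qquad x(t)=(1,\sin t,0).
\]
Then Assumptions~\ref{as:reg} and~\ref{as:scene} and \eqref{eq:pe} hold.
However, neither $(\mathring A_t,\mathring C_t)$ nor
$(\mathring A_t^{\pr},\mathring C_t)$ is uniformly observable. Whichever state
matrix is used in \eqref{eq:ric}, there are arbitrarily small initial errors from
which the observer does not converge.
\end{proposition}

\begin{proof}
\emph{Hypotheses.} Assumption~\ref{as:reg} is clear, and the integrand in
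\eqref{eq:pe} is at least $\frac14\cos^2s$. Also $[P_1,P_2,P_m]=4$. Suppose that
$\rho\times P_i+b$ is a multiple of $P_i$ for every $i$. The third component of
$\rho\times P+b$ then vanishes at three non-collinear points of the plane
$\e_3^\perp$, so $\rho_1=\rho_2=b_3=0$. The landmark $P_m$ now gives $b=0$, and
$P_1$ gives $\rho=0$. Thus Assumption~\ref{as:scene} holds.

\emph{Observability.} Take $\theta=(\e_3,0)$. Then $w_\theta(P_m)=0$, and
$w_\theta(P_i)=-|P_i|^2\e_3$ for $i<m$. Since $x\perp\e_3$, the nonzero solution
$T(X)\theta$ has zero output by \eqref{eq:key}.

For the printed matrix take $z=(Q\e_3,\ |x|JQ\e_2)$. The vector
$\omega=r^2Q(x\times\dot x)$ is parallel to $Q\e_3$, so $Q\e_3$ is constant.
Together with $\frac{d}{dt}(|x|Q)=(\nu_3I-\omega^\times)|x|Q$, this gives
$\dot z=\mathring A_t^{\pr}z$. Now $|x|^2\e_2-\e_3\times x=(\sin t)\,x$, so $z$
and $T(X)\theta$ differ only in their sixth entry. Hence
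$\mathring C_tz\equiv0$.

\emph{Convergence.} Let $U$ be a rotation about $\e_3$ by a small nonzero angle.
The pose $(U,Ux(t))$ solves \eqref{eq:kin}. Its $i$th residual is a multiple of
\[
[P_i,Ux,U(P_i-x)]=[P_i,Ux,UP_i].
\]
This is zero for $i<m$ because all three vectors lie in $\e_3^\perp$, and for
$i=m$ because $UP_m=P_m$. An observer started at this pose therefore receives no
correction, and its attitude error never decreases.
\end{proof}

\begin{remark}
The step that fails in \cite{BMH} is its Lemma~2, which deduces the rank property
of $\bar C_t$ from Assumption~\ref{as:scene}. The vector $\bar w$ in its equation
(23) depends on the landmark, but is then treated as common to all landmarks. In
fact, row $i$ of \eqref{eq:C} vanishes at the true pose whenever $x$ is parallel
to $P_i$. Every scene of five landmarks thus has camera positions where the rank
drops. The singular five-point configurations are described in \cite{FKK}.
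Theorem~\ref{thm:main}(a) allows the camera to pass through them.
\end{remark}

\section{Conclusions}\label{sec:concl}

Expressed as a rigid displacement, the uncorrected linearized error of the polar
observer is constant, and each output is a positive multiple of a linear function
of the camera position. Under Assumption~\ref{as:reg}, the horopter and excitation
conditions of \cite{BMH} leave one obstruction to uniform observability, namely
lingering in a critical plane. This obstruction does occur, but not for generic
scenes. In its absence, the Riccati bounds and local exponential stability follow
from three scalar differential inequalities.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Equations \eqref{eq:kin} and \eqref{eq:obs}, together with $h_i(R,x)=0$, give
\begin{align*}
\dot e_R&=(\Delta_Q-\omega^\times)e_R-e_R(\Delta_S-\omega^\times),\\
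\dot e_x&=(\Delta_Q-\omega^\times)e_x+(\Delta_r-\nu_3)e_x+e_R\nu,\\
\tilde y_i&=[\hat Q\mathring p_i,\ e_x/|e_x|,\ e_R\hat Sp_i]
-[\hat Q\mathring p_i,\ \e_3,\ \hat Sp_i].
\end{align*}
The first two right sides are smooth in the error and linear in $(\nu,g)$.
At $(e_R,e_x)=(I,\e_3)$ the terms in $\nu$ cancel. What remains is
$\dot e_R=-(g_1,g_2,g_3)^\times$ and $J\dot e_x=-(g_4,g_5,g_6)$, that is,
$\dot\varepsilon=-g$.

Now substitute $e_R=I+z_R^\times$ and $e_x=\e_3+\eta$, and keep the first-order
terms. The terms in $\nu$ give \eqref{eq:A}, and the third line gives
\eqref{eq:C}. Taylor's theorem bounds the remainders. The bounds are uniform in
time because $\hat Q\mathring p_i$ and $\hat Sp_i$ are unit vectors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $Z(t)\in\SO(3)$ solve $\dot Z=\omega^\times Z$. Then
$T^{\pr}=\diag(Z,|x|JQ)$ solves $\dot T^{\pr}=\mathring A_t^{\pr}T^{\pr}$, and it
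is bounded with bounded inverse. For $u\in\R^3$, the first two entries of $JQu$
form a vector of norm $|x\times u|/|x|$. Hence, for some $c_1>0$,
\begin{align*}
|\mathring C_tT^{\pr}\theta|^2&\ge c_0\bigl(|\rho|^2+|b\times x|^2\bigr),\\
|\mathring C_tT(X)\theta|^2&\ge
c_0\bigl(|\rho|^2+|x|^{-4}|x\times(\rho\times x+b)|^2\bigr)
\ge c_1\bigl(|\rho|^2+|b\times x|^2\bigr).
\end{align*}
Apply Lemma~\ref{lem:limit} to $W_b=b^\times$. Its kernel is a line for $b\ne0$,
so alternative (i) holds. This gives \eqref{eq:gram} for both pairs.

For $(\mathring A_t,\mathring C_t)$, the stability part of the proof of
Theorem~\ref{thm:main} applies unchanged. For the printed pair,
Lemma~\ref{lem:ric} with $T=T^{\pr}$ bounds $\Sigma$ and $\Sigma^{-1}$, which
therefore exist for all time. Inequality \eqref{eq:lyap}, without its remainder,
then gives exponential stability of the linear system.
\end{proof}

\end{document}
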